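# Persistence of variable selection with discrete explanatory variables and the arithmetic of their coding

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded response is to be predicted linearly from $m=n^\alpha$ explanatory variables, on the basis of $n$ i.i.d. observations. The variables take values in a finite set $A\supseteq\{0,1\}$, and nothing else is assumed. We ask for which $k$ one can predict almost as well as the best predictor with $k$ non-zero coefficients. We give a necessary and sufficient condition, and show that it depends on the arithmetic of $A$. For binary variables the critical $k$ is $\log n/(\log\log n-\log\log\log n-\log 4+o(1))$. When $A$ generates a number field of degree $d$, it is asymptotically $d$ times smaller. When $A$ contains a transcendental number it is $O(\sqrt{\log n})$, and this is nearly sharp. The main tool is a construction that turns a matrix with a large determinant into a slightly bigger one with a large inverse. It also shows that the largest possible entry in the inverse of a 0–1 matrix of order $k$ is $k^{k/2}2^{-k+o(k)}$ for all $k$, which closes an exponential gap left by Alon and Vu.

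Running head: Persistence with Discrete Variables. Key words: Anti-Hadamard matrices, persistence, regression, variable selection.

## 1 Introduction

Many high dimensional data sets consist of variables with few levels, such as indicators, genotypes and ordinal scores. The levels are coded by numbers and a linear predictor is fitted. Such variables are bounded, and their values are well separated, so they seem to be the easiest case for a distribution-free theory of variable selection. We will see that they are far harder than normal variables, and that the difficulty depends on the numbers used in the coding.

We work in the triangular array of Greenshtein and Ritov (2004). The observations $Z^i=(Y^i,X^i_1,\dots,X^i_m)$, $i=1,\dots,n$, are i.i.d. with distribution $F\in\mathcal F^n$, where $m=n^\alpha$ and $\alpha\ge1$ is fixed. Denote
$$L_F(\beta)=E_F(Y-\langle\beta,X\rangle)^2 ,$$
and let $\hat F$ be the empirical distribution. Let $B^n_k$ be the set of vectors in $R^m$ with at most $k=k(n)$ non-zero entries.

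**Definition 1** *A sequence of procedures $\hat\beta^n\in R^m$ is persistent with respect to $B^n_k$ if, for all sequences $F_n\in\mathcal F^n$,*
$$\Big(L_{F_n}(\hat\beta^n)-\min_{\beta\in B^n_k}L_{F_n}(\beta)\Big)_+\xrightarrow{p}0 .$$

**Remark 1** The vector $\hat\beta^n$ need not be sparse, which is why we take the positive part. Our negative results apply to every procedure, randomized or not, whose output is a linear predictor.

Greenshtein and Ritov showed that for normal variables and $\alpha>1$ the persistence rate is $k=o(n/\log n)$. For bounded variables they obtained $k=o((n/\log n)^{1/2})$, assuming that the optimal predictor has bounded $l_2$ norm. They asked what is possible under boundedness alone. With the norm assumption, the results of Bartlett, Mendelson and Neeman (2012) allow $k$ of order $n$ up to logarithms; see also Greenshtein (2006). Without it there is an obstruction, known from Shamir (2015) and Mourtada, Vaškevičius and Zhivotovskiy (2021). A variable that is usually tiny may need a huge coefficient, and this coefficient is ruinous on an event too rare to be observed.

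That obstruction requires values arbitrarily close to zero. The question of this paper, which seems not to have been asked, is: *what is the persistence rate when the variables take values in a fixed finite set $A$?* Here are some instances of the answer.

| Levels $A$ | Critical number of selected variables |
|---|---|
| $\{0,1\}$ | $\log n/(\log\log n-\log\log\log n-\log4+o(1))$ |
| $\{0,1,2\}$ | $\log n/(\log\log n-\log\log\log n+o(1))$ |
| $\{0,1,2^{1/d}\}$ | $(1+o(1))\log n/(d\log\log n)$ |
| $\{0,1,\pi\}$ | $(\log n)^{1/2+o(1)}$ |

In Section 2 we show that persistence is governed exactly by a number $b_A(k)$, the largest norm of the inverse of a matrix of order at most $k$ with entries in $A$.

For $A=\{0,1\}$, finding this number is the anti-Hadamard problem of Graham and Sloane (1984). The closest earlier work is Alon and Vu (1997), which builds on Håstad (1994). They proved
$$k^{k/2}4^{-k+o(k)}\le b_{\{0,1\}}(k)\le k^{k/2}2^{-k+o(k)},$$
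and showed that the upper bound is attained when $k$ is a power of 2. Together with Section 2, their result gives the leading term in the first row of the table.

In Section 3 we use a different construction, which attains the upper bound for all $k$, and its analogue for every rational $A$. The construction makes every integer in a huge range available at small extra cost. In Section 4 this lets us apply Diophantine approximation to irrational codings. The persistence rates are collected in Theorem 5.

## 2 From variable selection to an $l_1$ radius

The following condition is assumed throughout.

**D:** $A$ is a finite set with $\{0,1\}\subseteq A\subseteq[-a,a]$, and $\mathcal F^n$ consists of all distributions with $|Y|\le1$ and $X\in A^m$.

Thus 0 is a reference level and 1 fixes the unit. In this section $A$ may depend on $n$, provided that $a$ is fixed. We take $1\le k(n)\le\sqrt n$. Nothing is lost by this, since persistence becomes harder as $k$ grows, and it will fail already at $k=\lceil\log n\rceil$.

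Define
$$b_A(k)=\max\big\{\|M^{-1}y\|_1:\ r\le k,\ M\in A^{r\times r}\text{ invertible},\ y\in[-1,1]^r\big\},$$
and write $b=b_A(k(n))$ and $\lambda_n=b^2\log n/n$.

**Theorem 1** *A persistent procedure with respect to $B^n_k$ exists if and only if $\lambda_n\to0$. Moreover, for every procedure there are $F_n\in\mathcal F^n$ such that $\min_{B^n_k}L_{F_n}=0$ and, with probability tending to 1,*
$$L_{F_n}(\hat\beta^n)\ge(1-o(1))\frac{\lambda_n}{300+\lambda_n}.\tag{1}$$

Note that $L_F(0)\le1$. So when $\lambda_n\to\infty$, a procedure may do no better than the zero predictor, although a perfect sparse predictor exists.

We need the following lemma. The formula in its proof goes back to Jacobi; see Ben-Tal and Teboulle (1990).

**Lemma 1** *For every $F\in\mathcal F^n$, the minimum of $L_F$ over $B^n_k$ is attained at a vector with $l_1$ norm at most $b_A(k)$.*

**Proof.** Take an optimal subset, and discard variables, without changing their span, until the remaining $r$ are linearly independent in $L_2(F)$. If $r=0$, take $\beta=0$. Otherwise let $\mathbf X$ be the $r\times r$ design matrix of $r$ independent observations, and let $\mathbf Y$ be their responses. Let $\mathbf X^{(j)}$ be $\mathbf X$ with its $j$th column replaced by $\mathbf Y$.

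Cramer's rule for the normal equations and the Cauchy–Binet formula give
$$\beta_j=\frac{E[\det\mathbf X\,\det\mathbf X^{(j)}]}{E(\det\mathbf X)^2}.$$
Hence $\beta$ is an average of the vectors $\mathbf X^{-1}\mathbf Y$, with weights proportional to $(\det\mathbf X)^2$. Each of these has $l_1$ norm at most $b_A(k)$. □

**Proof of Theorem 1.** *Sufficiency.* We average the iterates of the exponentiated gradient method of Kivinen and Warmuth (1997). The argument is standard, and we include it for completeness.

Let $R_t(\beta)=(Y^t-\langle\beta,X^t\rangle)^2$. Let $\beta_t$ be the mean of the $2m$ vertices $v$ of the $l_1$ ball of radius $b$, under weights proportional to $\exp(-\eta\sum_{i<t}\langle\nabla_i,v\rangle)$. Here $\nabla_i$ is the gradient of $R_i$ at $\beta_i$, so $|\langle\nabla_i,v\rangle|\le2ab\,R_i(\beta_i)^{1/2}$. Apply Hoeffding's lemma to the successive ratios of the total weights, and use the convexity of $R_t$. For $\|\beta\|_1\le b$ we get
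$$\sum_t\big(R_t(\beta_t)-R_t(\beta)\big)\le\sum_t\langle\nabla_t,\beta_t-\beta\rangle\le\frac{\log(2m)}\eta+2\eta a^2b^2\sum_tR_t(\beta_t).$$
Take $\epsilon=\lambda_n^{1/2}$, $\eta=\epsilon/(2a^2b^2)$ and $\hat\beta=n^{-1}\sum_t\beta_t$. Taking expectations gives
$$(1-\epsilon)EL_F(\hat\beta)\le\min_{\|\beta\|_1\le b}L_F(\beta)+\frac{2a^2b^2\log(2m)}{\epsilon n}.$$
The minimum is at most 1, and the last term is $O(\epsilon)$. The excess of $L_F(\hat\beta)$ over this minimum is non-negative, so it tends to 0 in probability. By Lemma 1 the minimum is at most $\min_{B^n_k}L_F$.

*Necessity.* It suffices to prove (1). Take $M$ and $y$ attaining $b_A(k)$, and denote the rows of $M$ by $M_1,\dots,M_r$. Let $x^\circ\in\{0,1\}^r$ indicate either the positive or the negative entries of $M^{-1}y$, chosen so that $|\langle x^\circ,M^{-1}y\rangle|\ge b/2$. Write
$$x^\circ=\sum_ic_iM_i,\qquad h=\sum_i|c_i|.$$
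Then $h\ge|\sum_i c_iy_i|\ge b/2$.

Form $G=\lfloor\sqrt n\rfloor$ disjoint blocks of $r$ variables, and set all other variables to 0. Choose a block $J$ uniformly at random, and let $\delta=(\log G)/(2n)$. Given $J$, the distribution $F_J$ has two kinds of observations.

1. With probability $1-\delta$ the observation is *ordinary*. An index $i$ is drawn with probability $|c_i|/h$, every block equals $M_i$, and $Y=\operatorname{sign}c_i$.
2. With probability $\delta$ it is *rare*. Then $Y=0$, block $J$ is 0, and the other blocks independently equal 0 or $x^\circ$ with equal probabilities.

The predictor $M^{-1}(\operatorname{sign}c_i)_{i\le r}$, placed on block $J$, has risk 0.

Consider any predictor $\beta$, with blocks $\beta^{(j)}$. Put $t_j=\langle x^\circ,\beta^{(j)}\rangle$ and $T=\sum_jt_j$. On ordinary observations $Y^2=1$ and $Y\langle\beta,X\rangle$ has mean $T/h$. Their conditional risk is therefore at least $(1-T/h)^2$. On rare observations the conditional risk is
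$$\tfrac14(T-t_J)^2+\tfrac14\sum_{j\ne J}t_j^2.\tag{2}$$
If (2) is less than $T^2/16$, then $|t_J|>|T|/2$, while $|t_j|<|T|/2$ for all $j\ne J$. For a given predictor this can hold for at most one value of $J$.

Given the sample, $J$ is uniform on the blocks that vanish in all the rare observations. With probability tending to 1 there are at most $\log G$ rare observations. In that case each block other than $J$ vanishes in all of them with probability at least $G^{-\log2}$, independently of the others. The number of candidates for $J$ thus tends to infinity in probability.

It follows that, for $\beta=\hat\beta^n$, (2) is at least $T^2/16$ with probability tending to 1. On this event, with $\kappa=\delta h^2/16$,
$$L_{F_J}(\hat\beta^n)\ge\min_\tau\big\{(1-\delta)(1-\tau)^2+\kappa\tau^2\big\}\ge(1-\delta)\frac\kappa{1+\kappa}.$$
For large $n$ we have $\kappa\ge\lambda_n/300$. Finally, fix a value of $J$ for which the probability of this event is at least its average. □

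Taking $A=\{0,1/n,1\}$ gives $b_A(1)=n$. So under boundedness alone there is no persistent procedure even for $k=1$, in agreement with the obstruction described in the Introduction.

We next consider best subset selection. Let $\tilde\beta^n$ be a minimizer of $L_{\hat F}$ over $B^n_k$, with the smallest $l_1$ norm among the minimizers.

**Theorem 2** *If $k\lambda_n\to0$, then $\tilde\beta^n$ is persistent with respect to $B^n_k$.*

**Proof.** Lemma 1, applied to $\hat F$, gives $\|\tilde\beta^n\|_1\le b$. Let $\mathcal N$ consist of the vectors in $B^n_k$ with $l_1$ norm at most $b$ whose entries are multiples of $n^{-2}$. Then $\log|\mathcal N|=O(k\log n)$. Rounding $\tilde\beta^n$ towards zero into $\mathcal N$ changes both $L_F^{1/2}$ and $L_{\hat F}^{1/2}$ by at most $a/n$.

The loss of a member of $\mathcal N$ lies in $[0,H]$, where $H=(1+ab)^2$. By Chernoff's bound,
$$P\Big(L_{\hat F}(\beta)<L_F(\beta)-\sqrt{2HL_F(\beta)x/n}\Big)\le e^{-x}.$$
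Take $x=\log(n|\mathcal N|)$, so that $Hx/n\to0$, and apply Bonferroni's inequality. Since $L_{\hat F}(\tilde\beta^n)\le1$, we obtain $L_F(\tilde\beta^n)\le L_{\hat F}(\tilde\beta^n)+o_p(1)$.

Let $\beta^*$ be the optimal predictor of Lemma 1. Then $L_{\hat F}(\tilde\beta^n)\le L_{\hat F}(\beta^*)$. The right side has mean $L_F(\beta^*)$ and variance at most $H/n\to0$. □

**Remark 2** The failure of persistence is not caused by over-parametrization. Suppose that $m=k$ and $b^2/n\to\infty$. Let $F$ have a single block and only ordinary observations. Let $F'$ add the point $(Y,X)=(0,x^\circ)$ with probability $1/(h\sqrt n)=o(1/n)$. Persistence under $F$ forces $T/h\to1$ in probability. The two samples are asymptotically indistinguishable, so the same holds under $F'$. But under $F'$ the risk is then at least $T^2/(h\sqrt n)\to\infty$.

**Summary.** Persistence with respect to $B^n_k$ is possible exactly when $b_A(k)=o((n/\log n)^{1/2})$. It remains to find the size of $b_A(k)$.

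## 3 The size of the radius. The rational case

From now on $A$ is fixed, and constants may depend on it. When $A$ is rational, let $q$ be the least common denominator of its members, and put
$$D=q(\max A-\min A).$$
The members of $qA$ are integers with greatest common divisor 1.

**Theorem 3** *If $A$ is rational, then*
$$\log b_A(k)=\frac k2\log k+k\log\frac D2+o(k).$$

Three lemmas precede the proof. An *$A$-system* is a finite set of homogeneous linear equations with coefficients in $A$. We obtain lower bounds from the following observation. Take a consistent system in at most $k$ unknowns, with coefficients in $A$ and right sides in $[-1,1]$. Solving it on a maximal invertible submatrix shows that
$$\text{some solution has } l_1\text{ norm at most }b_A(k).\tag{3}$$

To *append* a linear form of the current unknowns means to add unknowns and equations with three properties. The old unknowns are not restricted, the new ones are determined by the old ones, and one of the new ones equals the form. The *cost* is the number of added unknowns. The first lemma holds for any $A$.

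**Lemma 2** *Multiplying an unknown by a member of $A$ costs $O(1)$. A linear form whose coefficients are integers bounded by $T\ge2$ costs $O(\log T)$, however many terms it has.*

**Proof.** The equations $z+\sum_j a_jx_j=0$ and $z'+z=0$ append any form with coefficients in $A$, together with its negative. Thus subset sums, copies, differences and doublings all cost $O(1)$. By binary expansion of its coefficients, the given form equals $\sum_{i\le\log_2T}2^i(S_i^+-S_i^-)$, where the $S_i^\pm$ are subset sums. Evaluate this by Horner's rule. □

For example, take an extremal system $Mx=y$ with solution $\beta$, and append $2\sum_j(\operatorname{sign}\beta_j)x_j$. By (3), there is an absolute constant $c_0$ such that
$$b_A(k+c_0)\ge2b_A(k).\tag{4}$$

The next lemma is the key step. The inverse of a matrix with a large determinant may well be small, but its entries have large denominators. We turn those denominators into large multipliers.

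**Lemma 3** *Let $A$ be rational. Let $M$ be a $p\times p$ matrix, $p\ge2$, with entries in $qA$ and $W=|\det M|\ge2$. Suppose that $s$ of the diagonal entries in its Smith normal form exceed 1. Then there is an $A$-system in $p+O(s\log p)$ unknowns, one of them called $u$, such that:*

*(i) for each real value of $u$ there is exactly one solution;*

*(ii) for each integer $c$ with $|c|\le W$, the quantity $cu$ can be appended at cost $O(\log p)$.*

**Proof.** Write $M=P\Delta Q$, where $P$ and $Q$ are integer matrices with determinant $\pm1$, and $\Delta$ is diagonal with entries $\Delta_1,\dots,\Delta_s,1,\dots,1$. Thus $W=\Delta_1\cdots\Delta_s$.

For $i\le s$, let $w_i\in[0,1)^p$ be the vector of fractional parts of $Q^{-1}e_i/\Delta_i$. Since $MQ^{-1}e_i/\Delta_i=Pe_i$, the vector $y_i=Mw_i$ has integer entries. They are of size $O(p)$. If $Q_j$ denotes the $j$th row of $Q$, then
$$\langle Q_j,w_i\rangle\equiv\mathbf 1_{\{i=j\}}/\Delta_i\pmod 1.\tag{5}$$

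*First stage.* Start with free unknowns $z_1',\dots,z_s'$. Append $z_i=qz'_i$, and by repeated doubling append $\pm2^jz_i'$ for $0\le j\le O(\log p)$. Introduce $x\in R^p$ and the equations
$$q^{-1}Mx-\sum_iy_iz_i'=0.$$
After expanding the entries of $y_i$ in binary, these equations have coefficients in $A$. They say precisely that
$$x=\sum_iw_iz_i.\tag{6}$$

*Second stage.* Let $c_1,\dots,c_s$ be integers with $0\le c_i\le\Delta_i$. Express $\sum_ic_iQ_i$ as a real combination of the rows of $M$, and replace each coefficient by its fractional part. The result is an integer vector $v$ with entries $O(p)$.

Every row of $M$ has an integer inner product with each $w_i$. So (5) gives $\langle v,w_i\rangle=c_i/\Delta_i+N_i$ for some integers $N_i$. Since $w_i\in[0,1)^p$, we have $N_i=O(p^2)$. By (6), every solution satisfies
$$\sum_i\frac{c_i}{\Delta_i}z_i=\langle v,x\rangle-\sum_iN_iz_i.\tag{7}$$
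By Lemma 2, the left side of (7) therefore costs only $O(\log p)$.

*Third stage.* Use (7) to append $z_i/\Delta_i$ for each $i$. Put $u=z_1/\Delta_1$, and impose the equations $z_{i+1}/\Delta_{i+1}=z_i$ for $i<s$. These have 0–1 coefficients once $-z_i$ is appended. The solutions are now given by $z_i=\Delta_1\cdots\Delta_i\,u$, with $u$ free. This proves (i), and we have used $p+O(s\log p)$ unknowns.

Every integer $0\le c\le W$ has an expansion $c=\sum_ic_i\Delta_1\cdots\Delta_{i-1}$ with $0\le c_i\le\Delta_i$. For these $c_i$, the left side of (7) equals $cu$. Changing the sign costs $O(1)$, and (ii) follows. □

We now need a matrix with a nearly maximal determinant and a small $s$. We obtain one by changing a few diagonals of the quadratic residue matrix of Paley (1933).

**Lemma 4** *Let $A$ be rational. For every large prime $p\equiv3\pmod4$ there is a $p\times p$ matrix with entries in $qA$ for which $s\le2|A|^2+1$ and*
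$$\log W\ge p\log(D\sqrt p/2)-O(\sqrt p).$$

**Proof.** Let $a_1<\dots<a_\nu$ be the members of $qA$, so that $D=a_\nu-a_1$. Let $\mathcal R\subset\{1,\dots,p-1\}$ be the quadratic residues. Define
$$\Phi(x)=\sum_{i=0}^{p-1}x^i,\qquad\rho(x)=\sum_{i\in\mathcal R}x^i,\qquad g(x)=\sum_{j=1}^\nu(a_j-a_\nu)x^{j^2},$$
and $f=a_1\Phi+D\rho+g$. For $p>\nu^2$ the coefficients of $f$ lie in $qA$. Let $M$ be the circulant matrix of multiplication by $f$ modulo $x^p-1$.

The eigenvalues of $M$ are the values $f(\zeta)$ with $\zeta^p=1$. For $\zeta\ne1$, the quadratic Gauss sum gives $\rho(\zeta)=(-1\pm\sqrt{-p})/2$, so $|f(\zeta)|\ge D(\sqrt p/2-\nu)$. The remaining eigenvalue is the integer
$$f(1)=p(a_1+a_\nu)/2-D/2+g(1).$$
It is non-zero for large $p$, because $-D/2+g(1)$ is negative and does not depend on $p$. This proves the bound on $W$.

The number $s$ is the largest nullity of $M$ modulo a prime $\ell$. This nullity is the degree of $\gcd(f,x^p-1)$ over the field with $\ell$ elements. It is thus at most $1+\deg\gcd(f,\Phi)$.

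The values of $\rho(\zeta)$ show that $\Phi$ divides $\rho^2+\rho+(p+1)/4$ in $\mathbb Z[x]$. Modulo $f$ and $\Phi$ we have $D\rho\equiv-g$. Hence $\gcd(f,\Phi)$ divides
$$g^2-Dg+D^2(p+1)/4.\tag{8}$$
The polynomial $g$ has no constant term. Its coefficients have greatest common divisor 1, because $0\in qA$. So $g$ is non-constant modulo every $\ell$, and (8) is non-zero modulo $\ell$, of degree at most $2\nu^2$. □

**Proof of Theorem 3.** For the lower bound, choose a prime $p\equiv3\pmod 4$ with
$$k-2k/\log^2k\le p\le k-k/\log^2k.\tag{9}$$
Such a prime exists for large $k$, since the number of primes up to $x$ in this class is $\frac12\operatorname{li}(x)+O(x/\log^4x)$; see Davenport (2000). Apply Lemmas 3 and 4, append $Wu$, and add the equation $u=1$. There are $p+O(\log p)\le k$ unknowns, and the unique solution has an entry equal to $W$. By (3), $b_A(k)\ge W$, which is the required bound.

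For the upper bound, let $M$ be invertible of order $r\le k$, with entries in $qA$. Then $|\det M|\ge1$. Let $N$ be a submatrix of order $r-1$. Border it with a first column of ones and a first row $(1,0,\dots,0)$. Subtract $(a_1+a_\nu)/2$ times the first column from the other columns. Their entries are now at most $D/2$ in absolute value, so Hadamard's inequality gives
$$|\det N|\le(D/2)^{r-1}r^{r/2}.$$
The right side is non-decreasing in $r$. Hence $b_A(k)\le qk^2(D/2)^{k-1}k^{k/2}$. □

Let $\chi(k)$ be the largest absolute entry in the inverse of an invertible 0–1 matrix of order $k$. Smaller matrices can be padded with an identity block, so $\chi(k)\le b_{\{0,1\}}(k)\le k^2\chi(k)$. We obtain:

**Corollary 1** *As $k\to\infty$ through all integers, $\chi(k)=k^{k/2}2^{-k+o(k)}$.*

## 4 Irrational codings and the persistence rates

A non-zero determinant with integer entries is at least 1 in absolute value. With irrational entries it can be tiny. The next theorem measures the effect of this on $b_A(k)$.

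**Theorem 4**

*(a) If the field $\mathbb Q(A)$ has finite degree $d$ over $\mathbb Q$, then*
$$\log b_A(k)=\frac d2\,k\log k+O(k).$$

*(b) If $A$ contains a transcendental number, then $\log b_A(k)\ge ck^2$ for some $c>0$ and all large $k$.*

*(c) Let $A=\{0,1,\theta\}$. For Lebesgue almost every $\theta$, $\log b_A(k)=O(k^2\log k)$. For $\theta=\pi$, $\log b_A(k)=O(k^2\log^2k)$.*

Both lower bounds come from the following lemma. Let $W_p$ be the absolute determinant given by Lemma 4 for the levels $\{0,1\}$, so that $\log W_p\ge\frac p2\log p-O(p)$.

**Lemma 5** *Let $\theta$ be an integer combination of members of $A$. There is a constant $C$ such that, whenever $1,\theta,\dots,\theta^{j-1}$ are linearly independent over $\mathbb Q$ and $k\ge p+Cj\log p$,*
$$b_A(k)\ge(W_p/C)^j.$$

**Proof.** Write $W=W_p$. Consider the $(W+1)^j$ numbers $\sum_{i<j}c_i\theta^i$ with integers $0\le c_i\le W$. They are distinct, and they lie in an interval of length at most $C^jW$. The difference of the closest two is a number
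$$\gamma=\sum_{i<j}c_i\theta^i,\qquad|c_i|\le W,\qquad0<|\gamma|\le C^jW^{1-j}.$$

Take the system of Lemma 3 for the levels $\{0,1\}$, which is also an $A$-system. Append $Wu$ and all the $c_iu$. Multiplication by $\theta$ costs $O(1)$ by Lemma 2, so Horner's rule appends $\gamma u$ at a further cost $O(j)$. Altogether there are $p+O(j\log p)$ unknowns.

Now require the unknown that equals $\gamma u$ to be 1. The system has a unique solution, and one of its entries is $W/\gamma$. Apply (3). □

The next lemma is an estimate of a classical kind in metric number theory; compare Nesterenko (1974). For a polynomial $P$ with leading coefficient $a_0$ and roots $\xi_i$, let $\mu(P)=|a_0|\prod_i\max(1,|\xi_i|)$ be its Mahler measure. It is multiplicative, and it is at most the maximum of $|P|$ on the unit circle.

**Lemma 6** *For almost every real $\theta$ there is a constant $C$ such that every non-zero $P\in\mathbb Z[x]$ of degree at most $k$ satisfies*
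$$\log|P(\theta)|\ge-Ck\big(k+\log\mu(P)\big).$$

**Proof.** Consider irreducible $Q\in\mathbb Z[x]$ of degree $r\ge1$ with $\lceil\log\mu(Q)\rceil=h$. Their coefficients are bounded by $2^re^h$, so together they have at most $e^{5r(r+h)}$ roots. The real numbers within $e^{-6r(r+h)}$ of such a root have measure at most $2e^{-r(r+h)}$. This is summable over $r\ge1$ and $h\ge0$. By the Borel–Cantelli lemma, almost every $\theta$ is at distance at least $e^{-Cr(r+h)}$ from all these roots, where $C=C(\theta)$.

Let $\xi_1$ be the root of $Q$ nearest to $\theta$. Since $|\xi_1-\xi_i|\le2|\theta-\xi_i|$,
$$|Q(\theta)|\ge2^{1-r}|\theta-\xi_1|\,|Q'(\xi_1)|.$$
If $r=1$, then $|Q'(\xi_1)|\ge1$. If $r\ge2$, the discriminant of $Q$ is a non-zero integer. Using $|\xi_i-\xi_j|\le2\max(1,|\xi_i|)\max(1,|\xi_j|)$, we get
$$1\le|Q'(\xi_1)|\,|a_0|^{r-2}\prod_{1<i<j}|\xi_i-\xi_j|\le|Q'(\xi_1)|\,2^{r^2}\mu(Q)^{r-2}.$$
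Thus $\log|Q(\theta)|\ge-Cr(r+\log\mu(Q))$, with a larger $C$. Sum this over the non-constant irreducible factors of $P$. Their degrees add up to at most $k$, and their measures are at most $\mu(P)$. □

**Proof of Theorem 4.** (a) By the primitive element theorem, some integer combination $\theta$ of the members of $A$ has degree $d$. Lemma 5, with $j=d$ and $p$ as in (9), gives the lower bound.

For the upper bound, choose an integer $q\ge1$ such that $qA$ consists of algebraic integers. Let $M$ be invertible of order at most $k$, with entries in $qA$. By Hadamard's inequality, its minors are bounded by $(C\sqrt k)^k$ under each of the $d$ embeddings of $\mathbb Q(A)$ in $\mathbb C$. The product of the $d$ images of $\det M$ is a non-zero integer. Therefore $|\det M|\ge(C\sqrt k)^{-(d-1)k}$, and the entries of $M^{-1}$ are at most $(C\sqrt k)^{dk}$.

(b) Let $\theta\in A$ be transcendental. Apply Lemma 5 with $p\in[k/4,k/2]$ and $j=\lfloor k/(2C\log k)\rfloor$. Then $j\log(W_p/C)\ge ck^2$.

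(c) The determinant of an invertible matrix of order at most $k$ over $\{0,1,\theta\}$ equals $P(\theta)$, for a non-zero $P\in\mathbb Z[x]$ of degree at most $k$. By Hadamard's inequality, $|P|\le k^{k/2}$ on the unit circle. The same bound holds for $\mu(P)$ and for the coefficients of $P$. The cofactors are at most $(C\sqrt k)^k$. Lemma 6 now gives the first assertion.

For the second we use the transcendence measure for $\pi$ in Waldschmidt (1978). It states that a non-zero integer polynomial of degree at most $k$, with coefficients bounded by $H\ge16$, satisfies
$$\log|P(\pi)|\ge-Ck(\log H+k\log k)(1+\log k)$$
for an absolute constant $C$. Take $H=k^{k/2}$. □

We return to prediction. Define the critical model size by
$$k^*=k^*(n)=\max\{k:\ b_A(k)^2\le n/\log n\}.$$
It tends to infinity, because $b_A(k)$ is finite for each $k$.

**Theorem 5** *Assume **D**, with $A$ fixed. A persistent procedure with respect to $B^n_k$ exists if $k^*-k\to\infty$. None exists if $k>k^*$ for infinitely many $n$. Best subset selection is persistent if $k\le k^*-C\log k^*$, for an absolute constant $C$. The size of $k^*$ is as follows.*

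*(a) If $A$ is rational, then*
$$k^*=\frac{\log n}{\log\log n-\log\log\log n+2\log(D/2)+o(1)}.$$

*(b) If $\mathbb Q(A)$ has finite degree $d$, then*
$$k^*=\frac{\log n}{d(\log\log n-\log\log\log n)+O(1)}.$$

*(c) Otherwise $k^*=O(\sqrt{\log n})$. For $A=\{0,1,\theta\}$ and large $n$, we have $k^*\ge c\sqrt{\log n/\log\log n}$ for almost every $\theta$, and $k^*\ge c\sqrt{\log n}/\log\log n$ for $\theta=\pi$. Here $c=c(\theta)>0$.*

**Proof.** If $k>k^*$, then $\lambda_n>1$. If $k\le k^*$, then (4) gives $\lambda_n\le4^{-\lfloor(k^*-k)/c_0\rfloor}$. The first three assertions follow from Theorems 1 and 2.

In case (a), apply Theorem 3 at $k^*$ and at $k^*+1$. This gives
$$k^*\big(\log k^*+2\log(D/2)+o(1)\big)=\log n-\log\log n.$$
Hence $k^*\sim\log n/\log\log n$. It follows that $\log\log n=o(k^*)$ and $\log k^*=\log\log n-\log\log\log n+o(1)$. Substitution gives (a).

Part (b) follows in the same way from Theorem 4(a). Part (c) follows by inverting the bounds in Theorem 4(b) and (c). □

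## 5 Concluding Remarks

For normal variables one can compete with the best subset of size $o(n/\log n)$. For binary variables the limit is of order $\log n/\log\log n$. Recoding a three-level factor from $\{0,1,2\}$ to $\{0,1,\sqrt2\}$ halves the limit, although the observations carry the same information. The recoding changes which large linear predictors the data can force on us.

The total number of explanatory variables hardly matters. The positive results hold for all $m\le n^\alpha$. By Remark 2 and (4), persistence fails once $k\ge k^*+C\log\log n$, even when $m=k$. In this sense the conclusion of Greenshtein and Ritov, that over-parametrization does little harm, remains true for discrete variables.

Our lower bounds concern worst-case distributions and unclipped linear predictions. Two standard measures avoid them. If the optimal predictor has bounded $l_2$ norm, the sufficiency proof of Theorem 1 applies with $b=O(\sqrt k)$, and gives $k=o(n/\log n)$. If predictions are clipped to $[-1,1]$, the same rate follows from the usual uniform laws of large numbers; see Györfi et al. (2002). The results here show that discreteness of the variables cannot replace such measures.

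Two questions remain open.

1. What is the coefficient of $k$ in Theorem 4(a) when $d\ge2$?
2. Is $k^*$ of exact order $\sqrt{\log n}$ for almost every $\theta$? Our bounds differ by a factor $\sqrt{\log\log n}$.
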